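# Iterating Lift-and-Project and Antiblocker Duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aguilera et al. showed that convexifying a fixed set of variables and then taking the antiblocker acts on clique polytopes as an involution. We ask what happens if the set may change from step to step. Only finitely many polytopes arise from a graph. We index them by quantifier prefixes and determine which prefixes give the same polytope for all graphs. Membership after $k$ steps is $\Pi_{k+1}^p$-complete for every fixed $k\ge1$. If $k$ is part of the input, membership is EXPTIME-complete, and it is PSPACE-complete when the input also specifies a tolerance. We further characterize the convex corners that, together with their antiblockers, satisfy the identity behind the involution. Theta bodies are among them.

**Keywords:** stable set problem, antiblocker duality, lift-and-project, convex corner, polynomial hierarchy

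**AMS Subject Classification:** 90C10, 90C27, 90C60

## 1 Introduction

Let $\mathrm{STAB}(G)$ be the stable set polytope of a graph $G=(V,E)$, and let $\mathrm{CLQ}(G)$ be its relaxation by nonnegativity and clique inequalities. For $J\subseteq V$, let $N_{(J)}$ be the Balas–Ceria–Cornuéjols (BCC) operator [4]. With a star denoting the antiblocker, put
$$T_J(P):=[N_{(J)}(P)]^*.$$

Aguilera, Escalante, and Nasini [1] proved that $T_JT_J(\mathrm{CLQ}(G))=\mathrm{CLQ}(G)$. Short proofs were found by Gerards, Maróti, and Schrijver [8] and by Lipták and Tunçel [11]. The latter also showed that, among lower comprehensive polytopes with integral antiblocker, only clique polytopes have this property for every $J$. The analogous statements for the Lovász–Schrijver operators [12] are false [11, 5].

In all of this work a step is undone by repeating it. We ask what the maps $T_J$ generate together, in the spirit of Kuratowski's closure–complement problem [10]. For $J_1,\dots,J_k\subseteq V$, let
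$$P_k:=T_{J_k}\cdots T_{J_1}(\mathrm{CLQ}(G)).$$

**Theorem 1** *Deleting from each $J_i$ the vertices that occur in a later set does not change $P_k$. At most $2^{n+1}n!$ polytopes arise from a graph with $n$ vertices.*

Theorems 5 and 6 are more precise: they give a normal form and prove it unique. The BCC operator acts as an existential quantifier, and the antiblocker acts as negation. This is reflected in the complexity of the polytopes.

**Theorem 2** *Given $G$, the sets $J_1,\dots,J_k$, and a rational vector $x\geq0$, consider the problem of deciding whether $x\in P_k$.*

(i) *For every fixed $k\ge1$, the problem is $\Pi^p_{k+1}$-complete.*

(ii) *If $k$ is part of the input, it is EXPTIME-complete.*

(iii) *If $k$ and a rational $\varepsilon>0$ are part of the input, distinguishing $x\in P_k$ from $x\notin(1+\varepsilon)P_k$ is PSPACE-complete. It remains so when $1/\varepsilon$ is an integer written in unary.*

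The case $k=1$ concerns the ordinary BCC relaxations. It says that deciding the validity of an inequality for $N_{(J)}(\mathrm{CLQ}(G))$ is $\Pi_2^p$-complete. By contrast, this problem is in NP for $J=\emptyset$ and in coNP for $J=V$. Part (ii) excludes a polynomial-time algorithm unconditionally. Its proof also produces vertices with doubly exponential denominators (Corollary 15).

Aprile and Faenza [2] combine graph decompositions with antiblockers to obtain small formulations between $\mathrm{STAB}(G)$ and $\mathrm{CLQ}(G)$. We know of no earlier study of the polytopes $P_k$ for varying sets.

## 2 Definitions and Basic Facts

A *corner* on $V$ is a compact convex set $K\subseteq[0,1]^V$ that contains every unit vector $e_v$ and is lower comprehensive ($0\le x'\le x\in K$ implies $x'\in K$). Its antiblocker
$$K^*:=\{y\ge0: x^Ty\le1\text{ for all }x\in K\}$$
is a corner, and $K^{**}=K$. We have $\mathrm{CLQ}(G)^*=\mathrm{STAB}(\overline G)$; see [9].

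For $U\subseteq V$, let $\chi_U$ be the characteristic vector of $U$, and let $x|_U$ be the restriction of $x$ to $U$. Vectors are padded with zeros when necessary. The *restriction* $K[U]$ consists of the points of $K$ supported in $U$. It is a corner on $U$, and $K[U]^*=K^*[U]$.

The BCC operator and its dual are
$$N_{(J)}(K):=\operatorname{conv}\{x\in K:x_j\in\{0,1\}\text{ for all }j\in J\},\qquad D_{(J)}(K):=[N_{(J)}(K^*)]^*.$$
Thus $D_{(J)}(K)$ is defined by nonnegativity and those inequalities $y^Tx\le1$, $y\in K^*$, for which $y$ is integral on $J$. Both operators map corners to corners.

For every face $F$ of the cube we have $N_{(J)}(K)\cap F=N_{(J)}(K\cap F)$. Consequently
$$N_{(I)}N_{(J)}=N_{(I\cup J)},\qquad N_{(J)}(K)[U]=N_{(J\cap U)}(K[U]),\tag{1}$$
and the same identities hold for $D$.

We also use a calculation from the proof of [11, Theorem 11]. Let $S_v(K)$ be the set of all $u\ne v$ such that some $x\in K$ has $x_v=1$ and $x_u>0$. Testing $y$ separately against the points with $x_v=0$ and with $x_v=1$ gives
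$$\{y\in[N_{(v)}(K)]^*:y_v=1\}=e_v+K^*[V\setminus(\{v\}\cup S_v(K))].\tag{2}$$

Finally, $\Gamma$ and $\overline\Gamma$ denote open neighborhoods in $G$ and in $\overline G$.

## 3 Corners That Fit a Graph

We first isolate a property of clique polytopes that survives all of our operations.

**Definition 3** *A corner $K$ on $V$ fits $G$ if, for every $v\in V$,*
$$\{x\in K:x_v=1\}=e_v+K[\overline\Gamma(v)],\tag{3}$$
$$\{y\in K^*:y_v=1\}=e_v+K^*[\Gamma(v)].\tag{4}$$

If $K$ fits $G$, then $K^*$ fits $\overline G$ and $K[U]$ fits $G[U]$. Both $\mathrm{STAB}(G)$ and $\mathrm{CLQ}(G)$ satisfy (3) for every graph, so both fit $G$.

A corner $L$ on $V\setminus J$ has two natural extensions to $V$. The first is
$$\exists_J(L):=\operatorname{conv}\{\chi_S+x: S\subseteq J\text{ stable in }G,\ x\in L,\ x=0\text{ on }\Gamma(S)\}.$$
The second is $\forall_J(L):=[\exists_J(L^*)]^*$, where $\exists_J(L^*)$ is formed in $\overline G$.

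**Lemma 4** *Suppose that $K$ fits $G$, and let $J\subseteq V$. Then*

(i) $\mathrm{STAB}(G)\subseteq K\subseteq\mathrm{CLQ}(G)$;

(ii) $N_{(J)}(K)=\exists_J(K[V\setminus J])$ *and* $D_{(J)}(K)=\forall_J(K[V\setminus J])$;

(iii) $N_{(J)}(K)$ *and* $D_{(J)}(K)$ *fit $G$.*

**Proof:** Let $S\subseteq J$. By repeated use of (3), the set $\{x\in K:x|_J=\chi_S\}$ equals $\chi_S+K[V\setminus(J\cup\Gamma(S))]$ if $S$ is stable, and is empty otherwise. Applying this to $K$ and to $K^*$ gives (i) and (ii).

For (iii), by (1) and duality it suffices to treat $K':=N_{(j)}(K)$. Condition (3) for $K'$ follows by applying $N_{(j)}$ to both sides of (3) for $K$. For $u\in\overline\Gamma(v)$ we have $e_u+e_v\in K'$, which gives the inclusion "$\subseteq$" in (4).

For the reverse inclusion, let $y\in(K')^*[\Gamma(v)]$, and let $x\in K$ have $x_j\in\{0,1\}$. We must show that $x_v+y^Tx\le1$. If $j\in\Gamma(v)$ and $x_j=1$, then $x_v=0$, and the inequality holds because $x\in K'$. Otherwise $x_jy_j=0$, so we may replace $y_j$ by zero. The corners $K$ and $K'$ have the same restriction to $V\setminus\{j\}$, so now $y\in K^*[\Gamma(v)]$. By (4) for $K$, we get $e_v+y\in K^*$. ∎

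A *prefix* on $V$ is a sequence $\pi=Q_1A_1\cdots Q_rA_r$, where $Q_i\in\{\exists,\forall\}$ and the *blocks* $A_i$ partition $V$. Empty blocks are allowed. Define $P(G;\pi)$ by starting from the corner $\{0\}$ on the empty set and extending it over $A_r,\dots,A_1$, in this order. Each extension is of the type specified by $Q_i$ and is formed in the induced subgraph reached so far.

For example, $P(G;\exists V)=\mathrm{STAB}(G)$ and $P(G;\forall V)=\mathrm{CLQ}(G)$. If $\overline\pi$ is obtained from $\pi$ by interchanging $\exists$ and $\forall$, then
$$P(G;\pi)^*=P(\overline G;\overline\pi).$$

**Theorem 5** *Put $J_0:=V$ and $A_i:=J_i\setminus(J_{i+1}\cup\dots\cup J_k)$. Then*
$$P_k=P(G';\ \forall A_k\,\exists A_{k-1}\,\forall A_{k-2}\cdots A_0),$$
*where the quantifiers alternate, $G'=G$ for even $k$, and $G'=\overline G$ for odd $k$.*

**Proof:** Let $K$ fit a graph, and let each $O_i$ be either $N_{(J_i)}$ or $D_{(J_i)}$. We claim that $O_k\cdots O_1(K)$ is obtained by extending $K[A_0]$ over $A_1,\dots,A_k$, using $\exists$ for $N$ and $\forall$ for $D$.

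By Lemma 4, $O_k\cdots O_1(K)$ is the corresponding extension of $O_{k-1}\cdots O_1(K)[V\setminus J_k]$. By (1), this restriction arises from $K[V\setminus J_k]$ by the same operators with the sets $J_i\setminus J_k$. The claim follows by induction on $k$.

Now $T_IT_J=D_{(I)}N_{(J)}$ and $T_J(\mathrm{CLQ}(G))=D_{(J)}(\mathrm{STAB}(\overline G))$. Apply the claim to $\mathrm{CLQ}(G)$ for even $k$, and to $\mathrm{STAB}(\overline G)$ for odd $k$. ∎

The claim also shows that every $P(G;\pi)$ arises from $\mathrm{CLQ}(G)$ by operators $N$ and $D$ applied to the blocks of $\pi$. Hence it fits $G$. By (1), a block may be split into consecutive blocks with the same quantifier, and such blocks may be merged. Moreover, restricting $P(G;\pi)$ to $U$ amounts to restricting both $G$ and $\pi$.

There are $2^nn!$ prefixes whose blocks are singletons, so Theorem 1 follows. Conversely, inserting empty blocks shows that every $P(G;\pi)$ is of the form $P_k$.

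Call two prefixes on $V$ *equivalent* if they give the same polytope for every graph on $V$. Call a prefix *reduced* if its blocks are nonempty, its quantifiers alternate, and its last block has at least five elements.

**Theorem 6** *If $|V|\ge5$, every prefix on $V$ is equivalent to exactly one reduced prefix.*

**Proof:** Split the blocks into singletons. The last four vertices induce a perfect graph, which only one corner fits, by Lemma 4(i). We may therefore give them the quantifier of the vertex preceding them. Merging blocks now yields a reduced prefix.

Let $\pi=Q_1A_1\cdots Q_rA_r$ be reduced. For a five-element set $U$, let $q(U)$ be the quantifier of the first block meeting $U$. Choose $G$ so that $G[U]$ is a 5-cycle. By the first paragraph, $P(G;\pi)[U]$ is $\mathrm{STAB}(C_5)$ if $q(U)=\exists$, and $\mathrm{CLQ}(C_5)$ otherwise. These polytopes differ, so the equivalence class of $\pi$ determines $q$.

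If $v\in A_1$, then $q(U)=Q_1$ for all $U\ni v$. If $v\notin A_1$, some $U\ni v$ meets $A_1$, while another avoids $A_1$ and meets $A_2$. Then $q$ takes both values on the sets containing $v$. Thus $q$ determines $A_1$ and $Q_1$. Delete $A_1$ and repeat. ∎

## 4 General Corners

Theorem 14 of [11] singles out clique polytopes under the assumption that the antiblocker is integral. Without that assumption, the natural form of the involution property is
$$N_{(J)}\left([N_{(J)}(P)]^*\right)=N_{(J)}(P^*).\tag{5}$$

**Theorem 7** *A corner $K$ fits some graph if and only if* (5) *holds for both $P=K$ and $P=K^*$, for every $J$. It suffices to require this for singletons $J$.*

**Proof:** If $P$ fits a graph, then $[N_{(J)}(P)]^*$ and $P^*$ both fit its complement. They have the same restriction to $V\setminus J$, so Lemma 4(ii) gives (5).

Conversely, $N_{(v)}$ does not change the face on which coordinate $v$ equals 1. Thus (2) and (5) give, for $P\in\{K,K^*\}$,
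$$\{y\in P^*:y_v=1\}=e_v+P^*[V\setminus(\{v\}\cup S_v(P))].$$
Put $\Gamma(v):=V\setminus(\{v\}\cup S_v(K))$. The case $P=K$ shows that $u\in\Gamma(v)$ exactly when $e_u+e_v\in K^*$. This relation is symmetric, so it defines a graph, and (4) holds. It also follows that $S_v(K^*)=\Gamma(v)$, so the case $P=K^*$ is (3). ∎

The theta body is an example. It satisfies $\mathrm{TH}(G)^*=\mathrm{TH}(\overline G)$ [9]. A point $x$ belongs to it exactly when there are a unit vector $u_0$ and vectors $u_v$ with $u_0^Tu_v=\|u_v\|^2=x_v$, such that adjacent vertices have orthogonal vectors [12]. Here $x_v=1$ means $u_v=u_0$, which gives (3). Condition (4) is (3) for $\overline G$. Therefore
$$N_{(J)}\left([N_{(J)}(\mathrm{TH}(G))]^*\right)=N_{(J)}(\mathrm{TH}(\overline G)).$$

Finiteness extends to all corners with integral antiblocker, but not to all corners.

**Proposition 8** *Let $K$ be a corner whose restrictions to two-element sets are integral, as happens when $K$ or $K^*$ is integral. Then the maps $T_J$ generate finitely many corners from $K$.*

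**Proof:** Each two-element restriction is a triangle or a square. Hence $K^*$ also satisfies the hypothesis, and the operators $N_{(i)},D_{(i)}$ leave these restrictions unchanged. It suffices to show that the orbit of $K$ under these operators is finite. We use induction on $|V|$, the case $|V|\le2$ being clear.

Let $L$ be in the orbit. We claim that the proper restrictions of $L$ determine $N_{(i)}D_{(j)}(L)$. They determine the proper restrictions of $L^*$ and of $D_{(j)}(L)$, so only the face $\{x\in D_{(j)}(L):x_i=1\}$ is in question.

- If $i=j$, apply (2) to $L^*$. The set $S_i(L^*)$ is determined by the two-element restrictions.
- If $L[\{i,j\}]$ is a triangle, then $x_j=0$ on this face.
- If $L[\{i,j\}]$ is a square, every $y\in L^*$ with $y_j\in\{0,1\}$ has $y_i=0$ or $y_j=0$. So $D_{(j)}(L)$ itself is determined.

This proves the claim. By (1) and induction, there are finitely many corners $N_{(i)}D_{(j)}(L)$, and dually finitely many corners $D_{(i)}N_{(j)}(L)$. Every member of the orbit arises from one of these, or from $K$, by a single operator $N_{(J)}$ or $D_{(J)}$. ∎

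**Example 9** Use coordinates $(t,a,b,z)$. Let $K_0$ be the smallest corner containing
$$(1,\tfrac47,\tfrac37,0),\qquad(1,0,\tfrac47,0),\qquad(1,0,0,\tfrac67).$$
Let $K_{m+1}:=N_{(t)}D_{(a)}(K_m)$ for even $m$, and $K_{m+1}:=N_{(t)}D_{(b)}(K_m)$ for odd $m$. We show that infinitely many of these polytopes are distinct.

Put $p:=(1,\frac27,\frac27,\frac37)$ and $p_m:=p+\frac{2^{-m}}7(0,2,1,-3)$, with the middle coordinates interchanged for odd $m$. Since $p_m\to p$, it suffices to prove that $p_m\in K_m$ and $p\notin K_m$. Both statements hold for $m=0$. We give the induction step for even $m$; the other is symmetric.

The face $t=1$ never shrinks. Setting $a=0$ in $p_{m+1}$ gives a point on the segment between $(1,0,\frac47,0)$ and $(1,0,0,\frac67)$, hence a point of $K_m$. Also, $p_{m+1}-p_m$ is a positive multiple of $e_z-e_a$. These two facts give $y^Tp_{m+1}\le1$ for all $y\in K_m^*$ with $y_a=0$ and with $y_a=1$, respectively. So $p_{m+1}\in K_{m+1}$.

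The vectors $y^0=(0,1,1,1)$, $y^a=(\frac37,1,0,\frac23)$, and $y^b=(\frac37,0,1,\frac23)$ lie in $K_0^*$. They are integral on $a$ and $b$, so they lie in every $K_m^*$. Let $F$ be the face of $K_m$ where $t=a+b+z=1$. Adding the inequalities given by $y^a$ and $y^b$ shows that $z\le\frac37$ on $F$, with equality possible only at $p$. Hence $z<\zeta$ on $F$ for some $\zeta<\frac37$.

For small $\eta>0$, the vector
$$y:=\tfrac12(y^0+y^a)+\eta(e_z-\zeta e_t)$$
lies in $[0,1]^4$. So $y^Tx\le1$ on the face $t=0$ of $K_m$, where $a+b+z\le1$. On the face $t=1$, the unperturbed inequality can be tight only within $F$, where the perturbation is negative. Thus $y^Tx\le1$ holds there too, for small $\eta$. Since $K_m=N_{(t)}(K_m)$, we have $y\in K_m^*$. As $y_a=1$ and $y^Tp>1$, we conclude that $p\notin K_{m+1}$.

## 5 Complexity of the Iterates

We now prove Theorem 2, beginning with the upper bounds.

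**Proposition 10** *The problems in Theorem 2 belong to $\Pi^p_{k+1}$, EXPTIME, and PSPACE, respectively.*

**Proof:** (i) We have $x\notin P_k$ exactly when $x^Ty>1$ for some vertex $y$ of $P_{k-1}$ that is integral on $J_k$. By Cramer's rule and induction, these vertices have polynomial size for fixed $k$. Membership in $P_0$ is in coNP. Guessing $y$ and testing $y\in P_{k-1}$ therefore places nonmembership in $\Sigma^p_{k+1}$, by induction.

(ii) Use Theorem 5 and split the prefix into singletons. For $x\ge0$ and $\lambda\ge0$, each of the two memberships below requires $x_v\le\lambda$. Subject to this,
$$\begin{aligned}
x\in\lambda\,\exists_v(L)&\iff x|_{V\setminus\{v\}}\in(\lambda-x_v)L+x_vL[\overline\Gamma(v)],\\
x\in\lambda\,\forall_v(L)&\iff x|_{V\setminus\{v\}}\in\lambda L\ \text{ and }\ x|_{\Gamma(v)}\in(\lambda-x_v)L.
\end{aligned}$$
Each line refers to $L$ twice. Unfolding gives a linear extended formulation of size $2^{O(n)}$, whose feasibility can be tested in exponential time.

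(iii) For $w\ge0$, put $h(K,w):=\max\{w^Tx:x\in K\}$. It suffices to approximate $h(P_k^*,x)$. If $K=\exists_v(L)$, then
$$h(K,w)=\max\{h(L,w|_{V\setminus\{v\}}),\ w_v+h(L,w|_{\overline\Gamma(v)})\}.$$
If $K=\forall_v(L)$, this formula applies to $K^*$ in the complementary graph. In that case, maximize $w^T\xi/h(K^*,\xi)$ over all nonzero $\xi\in\{0,\frac1M,\dots,1\}^V$, where $M>n$. The result is at most $h(K,w)$. Rounding an optimal point down shows that it is at least $(1-n/M)h(K,w)$, because $h(K,w)\ge\|w\|_\infty$.

The recursion has depth at most $2n$, and its multiplicative error is at most $(1-n/M)^{-n}$. For $\varepsilon\le1$, a value of $M$ of order $n^2/\varepsilon$ suffices. Each level stores polynomially many numbers and adds polynomially many bits to the numerator and denominator it returns. ∎

### A construction for the lower bounds

Let $G_0$ be a graph on a set $B$, and let $L=P(G_0;Q_0B)$. Thus $L$ is $\mathrm{STAB}(G_0)$ or $\mathrm{CLQ}(G_0)$. Take $m$ *bits*, partitioned into groups $I_1,\dots,I_r$ with quantifiers $Q_1,\dots,Q_r$. Each vertex of $B$ may carry one *label* $(j,s)$, where $j$ is a bit and $s=\pm1$.

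A *position of depth $i$* is an assignment $\sigma$ of signs to $I_1\cup\dots\cup I_i$. Let $B_\sigma$ be obtained from $B$ by deleting, for each assigned bit $j$, the vertices labeled $(j,-\sigma_j)$.

We define sets $X_\sigma,Y_\sigma\subseteq[0,1]^{B_\sigma}$. At depth $r$, let $X_\sigma:=L[B_\sigma]$ and $Y_\sigma:=L^*[B_\sigma]$. At depth $i-1$, if $Q_i=\exists$, let
$$X_\sigma:=\bigcup_\tau\tfrac12\left(X_{\sigma,\tau}+X_{\sigma,-\tau}\right),\qquad
Y_\sigma:=\{y:y|_{B_{\sigma,\tau}}\in Y_{\sigma,\tau}\text{ for all }\tau\},$$
where $\tau$ ranges over $\{\pm1\}^{I_i}$. If $Q_i=\forall$, interchange $X$ and $Y$ in these formulas.

**Lemma 11** *In polynomial time one can construct a graph $G$ on $B\cup A_1\cup\dots\cup A_r$ with $|A_i|=2|I_i|$, half-integral vectors $u,w\geq0$ on the new vertices, and positive integers $\alpha,\beta\le1+m|B|$, with the following properties. We have $u^Tw=\alpha\beta-1$, and $K:=P(G;Q_1A_1\cdots Q_rA_r\,Q_0B)$ satisfies*
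$$u+X_\emptyset\subseteq\alpha K,\qquad w+Y_\emptyset\subseteq\beta K^*.$$

**Proof:** Start with $K=L$, $\alpha=\beta=1$, and $u=w=0$. We add $A_r,\dots,A_1$ in turn. Before adding $A_i$, assume that $u+X_\sigma\subseteq\alpha K$ and $w+Y_\sigma\subseteq\beta K^*$ for all positions of depth $i$. We establish the same at depth $i-1$.

Suppose that $Q_i=\exists$. Let $A_i:=I_i\times\{\pm1\}$. Join the new vertex $(j,s)$ only to the new vertex $(j,-s)$ and to the vertices of $B$ labeled $(j,-s)$. Put
$$K':=\exists_{A_i}(K),\quad u':=u+\tfrac\alpha2\chi_{A_i},\quad w':=w+|B|\chi_{A_i},\quad\beta':=\beta+|I_i||B|,$$
and leave $\alpha$ unchanged. Then $(u')^Tw'=\alpha\beta'-1$. The stable subsets of $A_i$ of maximum size are the sets $S_\tau:=\{(j,\tau_j):j\in I_i\}$.

Let $\sigma$ have depth $i-1$. Every $x\in X_{\sigma,\tau}$ vanishes on $\Gamma(S_\tau)$, so $\alpha\chi_{S_\tau}+u+x\in\alpha K'$. Averaging over $\tau$ and $-\tau$ gives $u'+X_\sigma\subseteq\alpha K'$.

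Next let $y\in Y_\sigma$, and let $\chi_S+\xi$ be one of the points generating $K'$. If $S=S_\tau$, then $y^T\xi=(y|_{B_{\sigma,\tau}})^T\xi$, so
$$(w'+y)^T(\chi_S+\xi)\le|I_i||B|+\beta=\beta'.$$
Otherwise $|S|\le|I_i|-1$, and the same bound follows from $w^T\xi\le\beta$ and $y^T\xi\le|B|$. Hence $w'+y\in\beta'(K')^*$.

If $Q_i=\forall$, carry out this step for $K^*$ in the complementary graph, interchanging $(X,u,\alpha)$ with $(Y,w,\beta)$. ∎

For vectors $x,y$ on $B$, write $\hat x:=(u+x)/\alpha$ and $\hat y:=(w+y)/\beta$. Then
$$\hat x^T\hat y=1+\frac{x^Ty-1}{\alpha\beta}.\tag{6}$$

### Boolean sentences

The point whose membership is tested must not depend on the choices that make a sentence true. We arrange this by randomizing the witnesses, an idea used by Feige and Kilian [6] for the fractional chromatic number.

**Proposition 12** *The hardness assertions in parts* (i) *and* (iii) *of Theorem 2 hold.*

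**Proof:** Consider a sentence $Q_1z^1\cdots Q_kz^k\,\exists z^0\,\varphi$, where the $z^i$ are tuples of Boolean variables, all quantifiers alternate, and $\varphi$ is in 3-CNF. Deciding its truth is $\Pi^p_{k+1}$-complete for odd $k$, $\Sigma^p_{k+1}$-complete for even $k$, and PSPACE-complete for unrestricted $k$ [13, 14, 16].

Write truth values as $\pm1$. Let $I_i$ contain one bit for each variable of $z^i$ and one extra bit $o_i$. A position encodes the values $z_j=\sigma_j\sigma_{o_i}$. Thus the assignments $\tau$ and $-\tau$ to $I_i$ encode the same values. Using auxiliary variables, construct a 3-CNF formula $\psi(\sigma,z')$ that is satisfiable for a given $\sigma$ exactly when $\exists z^0\varphi$ holds for the encoded values.

The standard reduction to 3-coloring [7] gives a graph with a vertex for each literal of $\psi$ and a triangle $T,F,R$. In every 3-coloring, each literal has the color of $T$ or of $F$. The assignments obtained in this way are exactly those satisfying $\psi$.

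For every bit $j$ and sign $s$, add a vertex labeled $(j,s)$, adjacent to $T$, to $R$, and to the literal "$\sigma_j=s$". This vertex forces the literal to be true. Call the resulting graph $H$. For $\sigma$ of depth $k$, deleting the vertices labeled $(j,-\sigma_j)$ leaves a graph $H_\sigma$ that is 3-colorable exactly when $\psi(\sigma,\cdot)$ is satisfiable. Its number of vertices, $\nu$, does not depend on $\sigma$.

Let $G_0$ be the Cartesian product of $H$ with a triangle, with labels inherited from $H$, and let $L=\mathrm{STAB}(G_0)$. If $H_\sigma$ has a 3-coloring, averaging its three cyclic shifts gives $\frac13\chi_{B_\sigma}\in L$. Otherwise every stable set in $B_\sigma$ has at most $\nu-1$ vertices, so $\frac1{\nu-1}\chi_{B_\sigma}\in L^*$.

For any position $\sigma$, obtain $x^\sigma$ from $\frac13\chi_{B_\sigma}$ by halving the entries labeled with an unassigned existential bit. Obtain $y^\sigma$ from $\frac1{\nu-1}\chi_{B_\sigma}$ by halving those labeled with an unassigned universal bit. If the next group is existential, then for every $\tau$,
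$$x^\sigma=\tfrac12(x^{\sigma,\tau}+x^{\sigma,-\tau}),\qquad y^\sigma|_{B_{\sigma,\tau}}=y^{\sigma,\tau}.$$
If it is universal, the same holds with $x$ and $y$ interchanged. By downward induction, $x^\sigma\in X_\sigma$ if the sentence remaining at $\sigma$ is true, and $y^\sigma\in Y_\sigma$ if it is false.

For $x=x^\emptyset$ and $y=y^\emptyset$ we have $x^Ty=\nu/(\nu-1)$. Apply Lemma 11 and put $\varepsilon:=1/(\nu\alpha\beta)$. By (6):

- if the sentence is true, then $\hat x\in K$ and $\hat y\notin(1+\varepsilon)K^*$;
- if it is false, then $\hat y\in K^*$ and $\hat x\notin(1+\varepsilon)K$.

The prefix of $K$ has $k+1$ alternating blocks. By Theorem 5, $K$ is of the form $P_k$ for odd $k$, and $K^*$ is of this form for even $k$. Since $1/\varepsilon$ is polynomially bounded, both assertions follow. ∎

### Exact membership

We use the following result of Balaji et al. [3, Theorem 1]. Consider a finite Markov decision process with rational rewards $R(s,a)$, transition probabilities $p(s,a,s')$, and discount $\gamma\in(0,1]$. Put $v_0=0$ and
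$$v_t(s)=\max_a\Big\{R(s,a)+\gamma\sum_{s'}p(s,a,s')v_{t-1}(s')\Big\}.$$
Given a state $s_0$, an action $a_0$, and a horizon $H\ge1$ in binary, it is EXPTIME-complete to decide whether $a_0$ attains the maximum defining $v_H(s_0)$.

We first rewrite such an instance as a sentence of the kind studied in [15], using the repeated squaring of [14].

**Lemma 13** *The question above can be transformed in polynomial time into an equivalent sentence*
$$Q_1z_1\cdots Q_mz_m:\quad\sum_j a_{\rho j}z_j\le c_\rho\ \text{ for all rows }\rho,\tag{7}$$
*with $a_{\rho j}\in\{0,\pm1\}$ and rational $c_\rho$. Universal variables range over $\{\pm1\}$, and existential variables over $\mathbb R$. The rows include $0\le0$ and all the bounds $\pm z_j\le1$.*

**Proof:** Consider triples $(f,\mu,g)$, where $f$ and $\mu$ are indexed by the states and $g$ is a scalar. Allow a step to $(f',\mu',g')$ if
$$f'(s)\ge R(s,a)+\gamma\sum_{s'}p(s,a,s')f(s')\quad\text{for all }s,a,$$
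and there are numbers $\omega_{sa}\ge0$ with
$$\sum_a\omega_{sa}=\mu(s),\quad\mu'(s')=\gamma\sum_{s,a}\omega_{sa}p(s,a,s'),\quad g'=g+\sum_{s,a}\omega_{sa}R(s,a).$$

Start from $(v_1,\ \gamma p(s_0,a_0,\cdot),\ R(s_0,a_0))$. After $H-1$ steps, the least possible value of $f(s_0)$ is $v_H(s_0)$. By induction, the largest possible increase of $g$ in $t$ steps from $\mu\geq0$ is $\mu^Tv_t$. Since $f$ and $(\mu,g)$ evolve independently, $a_0$ is optimal exactly when some path of $H-1$ steps ends with $g\ge f(s_0)$. All variables may be confined to $[-M,M]$, where $M:=1+H\max|R(s,a)|$.

Let $Z^N(\xi,\xi')$ say that a path of $N$ steps within these bounds leads from $\xi$ to $\xi'$. For $N\geq2$, it is equivalent to
$$\begin{aligned}\exists\eta,\eta'\ \forall b\in\{\pm1\}\ \exists\theta,\theta':\quad&Z^{N\bmod2}(\eta,\eta'),\qquad Z^{\lfloor N/2\rfloor}(\theta,\theta'),\\
&\|(\theta,\theta')-(\xi,\eta)\|_\infty\le M(1+b),\\
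&\|(\theta,\theta')-(\eta',\xi')\|_\infty\le M(1-b),\end{aligned}$$
again with all real variables in $[-M,M]$. Unfold this recursion, move the quantifiers to the front, and rescale the real variables to $[-1,1]$.

Finally, make all coefficients integral and divide the rows by a power of two exceeding their absolute values. Each left-hand side is now a signed sum of terms $z_j/2^i$. Introduce these terms as innermost existential variables, expressing $z'=z/2$ by $z'=z''$ and $z'+z''=z$. ∎

**Proposition 14** *The hardness assertion in part* (ii) *of Theorem 2 holds.*

**Proof:** Given (7), let each $j$ be a bit, forming its own group with quantifier $Q_j$. The set $B$ consists of

- an unlabeled vertex $h_\rho$ for each row $\rho$;
- a vertex $g_{\rho js}$, labeled $(j,s)$, whenever $a_{\rho j}\ne0$ and $s=\pm1$;
- an unlabeled vertex $d_{js}$ for each existential $j$ and $s=\pm1$.

For $\sigma\in\{\pm1\}^m$, put
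$$C(\rho,\sigma):=\{h_\rho\}\cup\{g_{\rho j\sigma_j}:a_{\rho j}\ne0\}\cup\{d_{j,\sigma_ja_{\rho j}}:a_{\rho j}\ne0,\ Q_j=\exists\}.$$
Two vertices are adjacent in $G_0$ if they lie in a common set $C(\rho,\sigma)$. For each row this depends on at most two bits, so $G_0$ can be built in polynomial time. Let $L=\mathrm{CLQ}(G_0)$.

Choose $\delta$ so that $1/\delta$ is an integer at least $2|B|+3m+\max|c_\rho|$. Suppose that row $\rho$ contains $p_\rho$ existential and $q_\rho$ universal variables. Define $x\ge0$ by
$$x(h_\rho)=1-\delta(c_\rho+3p_\rho+q_\rho),\qquad x(d_{js})=\delta,\qquad
x(g_{\rho js})=\begin{cases}\delta&\text{if }Q_j=\exists,\\ \delta(1+sa_{\rho j})&\text{if }Q_j=\forall.\end{cases}$$
Let $K$ be given by Lemma 11. We show that (7) is true exactly when $\hat x\in K$.

*Suppose that* (7) *is true.* Fix a winning strategy. At a position $\sigma$, put $z_j=\sigma_j$ for each assigned universal $j$. For each assigned existential $j$, let $z_j$ be the strategy's answer to the preceding universal values.

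Obtain $x^\sigma$ from $x|_{B_\sigma}$ by setting, for each assigned existential $j$,
$$x^\sigma(g_{\rho j\sigma_j})=2\delta,\qquad x^\sigma(d_{js})=\delta(1+s\sigma_jz_j).$$
If the next bit is universal, $x^\sigma$ restricts to both of its successors. If the next bit $j$ is existential, $x^\sigma$ is their average, because $z_j$ does not depend on $\sigma_j$. It remains to check that $x^\sigma\in L$ at depth $m$.

A clique containing no $h_\rho$ has weight at most $2\delta|B|\le1$. Consider a clique in $B_\sigma$ containing $h_\rho$. Any of its vertices outside $C(\rho,\sigma)$ has the form $d_{j,-\sigma_ja_{\rho j}}$. Such a vertex has weight at most $2\delta$ and is not adjacent to $g_{\rho j\sigma_j}$, which has weight $2\delta$. So the clique weighs at most
$$x^\sigma(C(\rho,\sigma))=1+\delta\Big(\sum_ja_{\rho j}z_j-c_\rho\Big)\le1.$$
Hence $x=x^\emptyset\in X_\emptyset$, and $\hat x\in K$.

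*Suppose that* (7) *is false.* Winning strategies are the solutions of a finite linear system. It has one unknown for each existential $j$ and each assignment to the universal variables preceding $j$. It has a copy of every row for each assignment $b$ to all universal variables.

Farkas' lemma gives multipliers $\lambda_\rho(b)\ge0$ certifying infeasibility. Regard $b$ as uniformly random, and put $\Lambda_j^s:=\sum_{\rho:\,a_{\rho j}=s}\lambda_\rho$. The certificate says that
$$\mathbb E[\Lambda_j^{+}-\Lambda_j^{-}\mid b_i,\ i<j]=0\quad\text{for every existential }j,\tag{8}$$
$$\Delta:=\mathbb E\sum_\rho\lambda_\rho\Big(\sum_{j:\,Q_j=\forall}a_{\rho j}b_j-c_\rho\Big)>0.$$
By scaling the multipliers and then increasing those of the row $0\le0$, we may assume that $\sum_\rho\lambda_\rho(b)=1$ for all $b$.

Let $\mathbb E_\sigma$ denote expectation conditional on $b$ agreeing with the universal bits assigned by $\sigma$. Define $y^\sigma$ on $B_\sigma$ by $y^\sigma(h_\rho)=\mathbb E_\sigma\lambda_\rho$ and
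$$y^\sigma(g_{\rho js})=\begin{cases}\mathbb E_\sigma\lambda_\rho&\text{if }Q_j=\exists,\\ \mathbb E_\sigma[\lambda_\rho\mathbf 1_{b_j=s}]&\text{if }Q_j=\forall,\end{cases}
\qquad
y^\sigma(d_{js})=\begin{cases}\mathbb E_\sigma\Lambda_j^{s\sigma_j}&\text{if }j\text{ is assigned},\\ \mathbb E_\sigma\Lambda_j^{+}&\text{otherwise}.\end{cases}$$

At depth $m$ we have $y^\sigma=\sum_\rho\lambda_\rho\chi_{C(\rho,\sigma)}\in L^*[B_\sigma]$. If the next bit is universal, $y^\sigma$ is the average of its successors. If it is existential, $y^\sigma$ restricts to both successors, by (8). Hence $y^\emptyset\in Y_\emptyset$.

By (8), we have $y^\emptyset(d_{j,+})+y^\emptyset(d_{j,-})=\mathbb E[\Lambda_j^++\Lambda_j^-]$. Therefore
$$x^Ty^\emptyset=\mathbb E\sum_\rho\lambda_\rho\Big(x(h_\rho)+3\delta p_\rho+\delta q_\rho+\delta\sum_{j:\,Q_j=\forall}a_{\rho j}b_j\Big)=1+\delta\Delta>1.$$
Lemma 11 and (6) give $\hat x\notin K$. ∎

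This completes the proof of Theorem 2. The same construction has a purely geometric consequence.

**Corollary 15** *For infinitely many $n$, some polytope $P_k$ arising from an $n$-vertex graph has a vertex whose coordinates have least common denominator $2^{2^{\Omega(n)}}$.*

**Proof:** Let $N=2^t$. Apply the recursion of Lemma 13, with $M=1$, to the step $\xi'=\xi/2$. Start at 1 and require the value after $N$ steps to be at most $\kappa$. This gives a sentence (7) with $O(t)$ rows and nonzero coefficients, which is true exactly when $\kappa\ge2^{-N}$.

The corresponding polytope $K$ has dimension $n=\Theta(t)$. Neither it nor $u$ and $\alpha$ depend on $\kappa$, and we may use the same $\delta$ for all $\kappa\in[0,1]$. Let $x$ be the vector constructed for $\kappa=0$. Then $u+x\notin\alpha K$, but decreasing one coordinate by $\delta2^{-N}$ moves this point into $\alpha K$. Hence some vertex $y$ of $K^*$ satisfies
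$$0<(u+x)^Ty-\alpha\le\delta2^{-N}.$$
The number $\alpha$ and the entries of $u+x$ are integer multiples of $\delta/2$. So the least common denominator of $y$ is at least $2^{N-1}$. By Theorem 5, $K^*$ is of the form $P_k$. ∎

The tolerance in Proposition 12 is inverse polynomial. We do not know whether the problem in Theorem 2(iii) remains PSPACE-hard for some fixed $\varepsilon>0$.

## References

[1] N. E. Aguilera, M. S. Escalante and G. L. Nasini, A generalization of the perfect graph theorem under the disjunctive index, *Math. Oper. Res.* **27** (2002) 460–469.

[2] M. Aprile and Y. Faenza, Extended formulations from communication protocols in output-efficient time, arXiv:1811.08529.

[3] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez and M. Shirmohammadi, On the complexity of value iteration, *Proc. ICALP* 2019, arXiv:1807.04920.

[4] E. Balas, S. Ceria and G. Cornuéjols, A lift-and-project cutting plane algorithm for mixed 0-1 programs, *Math. Prog.* **58** (1993) 295–324.

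[5] M. S. Escalante, G. L. Nasini and M. C. Varaldo, On the commutativity of antiblocker diagrams under lift-and-project operators, *Discrete Appl. Math.* **154** (2006) 1845–1853.

[6] U. Feige and J. Kilian, Zero knowledge and the chromatic number, *J. Comput. System Sci.* **57** (1998) 187–199.

[7] M. R. Garey, D. S. Johnson and L. Stockmeyer, Some simplified NP-complete graph problems, *Theoret. Comput. Sci.* **1** (1976) 237–267.

[8] A. M. H. Gerards, G. Maróti and A. Schrijver, Note on: N. E. Aguilera, M. S. Escalante, G. L. Nasini, "A generalization of the perfect graph theorem under the disjunctive index," *Math. Oper. Res.* **28** (2003) 884–885.

[9] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[10] K. Kuratowski, Sur l'opération $\overline A$ de l'Analysis Situs, *Fund. Math.* **3** (1922) 182–199.

[11] L. Lipták and L. Tunçel, Lift-and-project ranks and antiblocker duality, Research Report CORR 2003–16, University of Waterloo, July 2003.

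[12] L. Lovász and A. Schrijver, Cones of matrices and set-functions and 0-1 optimization, *SIAM J. Optim.* **1** (1991) 166–190.

[13] L. J. Stockmeyer, The polynomial-time hierarchy, *Theoret. Comput. Sci.* **3** (1976) 1–22.

[14] L. J. Stockmeyer and A. R. Meyer, Word problems requiring exponential time, *Proc. STOC* 1973, 1–9.

[15] K. Subramani, On a decision procedure for quantified linear programs, *Ann. Math. Artif. Intell.* **51** (2007) 55–77.

[16] C. Wrathall, Complete sets and the polynomial-time hierarchy, *Theoret. Comput. Sci.* **3** (1976) 23–33.
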